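# A Short Derivation of the Pointwise Risk of Two Derivative Estimators with Spherical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Klemelä gave the asymptotic mean squared error at a point for two estimators of derivatives of even order $r$ of a bounded density on the $d$-dimensional sphere. The first is an iterated Laplacian of a kernel estimator, and the second is a linear combination of kernel estimators. Under his smoothness and kernel assumptions, both results are derived here from two short applications of dominated convergence and a homogeneity argument. For the first estimator it is also assumed that $d\ge 2r-1$ or that the kernel has bounded support. The unrestricted statement is shown to be false whenever $d\le 2r-2$. Two constants are corrected, and the higher derivatives in the formulas have to be taken along great circles.

**AMS subject classifications.** Primary: 62G07. Secondary: 62H11.

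**Key words and phrases.** Derivative estimation, dominated convergence, kernel estimator, Laplace operator, spherical mean.

## 1 Introduction

Directions are recorded as points of the unit sphere $S_d\subset\mathbf R^{d+1}$. Let $d\ge2$, and let $X_1,\dots,X_n$ be independent with density $f$ relative to the surface measure $\mu$. A kernel $L:[0,\infty[\to\mathbf R$ and a parameter $\kappa>0$ determine the estimator

$$\hat f_n(x)=\frac{c(\kappa)}n\sum_{k=1}^nL(\kappa\arccos(x'X_k)),\qquad c(\kappa)^{-1}=\int_{S_d}L(\kappa\arccos(x'y))\,d\mu(y).\tag{1}$$

Klemelä (n.d.), cited below as [K], builds two derivative estimators from such kernels. His main result is their asymptotic mean squared error at a point, which is the combination of his Lemmas 3.3, 3.4, 4.2 and 4.3. His proof uses two convolution expansions that rest on Klemelä (1997), an explicit recursion for the iterated Laplacian of the kernel, and four lemmas on approximate identities.

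This article gives a shorter, self-contained proof. The mean of $f$ over spheres around the point, the Jacobian and the cutoff at distance $\pi$ are collected into one bounded function on the half-line. The bias constants of [K] are the Taylor coefficients of this function, so a single remainder estimate gives both biases. A single limit gives both variances. The recursion is replaced by the identity $\cot'=-1-\cot^2$. The one remaining step is an integration by parts, which [K] asserts and which is proved here.

The statements of [K] cannot be proved exactly as printed. Two constants and the definition of the higher derivatives need correction. Moreover, the result for the first estimator of order $r$ fails when $d\le2r-2$, because a kernel of unbounded support need not be smooth at the antipode. That result is proved here for all the kernels of [K] when $d\ge 2r-1$, and for those of bounded support otherwise. The second estimator needs no such restriction. Two conventions that are tacit in [K] are made explicit: Fubini's theorem applies in the smoothness class, and $\Delta^{r/2}f$ is a weak derivative.

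The tools are classical. Rescaling and passing to the limit is Bochner's lemma, as used by Parzen (1962). Polar coordinates were used for spherical kernel estimators by Hall, Watson, and Cabrera (1987). The rescaled polar integral and the transfer of the Laplacian to $f$ are taken from [K]. Short second order calculations on manifolds appear in Pelletier (2005) and Lee, Ryu, Lee, and Jeon (2026, Lemma A.1). Berenfeld and Hoffmann (2021) expand the Jacobian along with the density to bound the bias at higher orders. Rates for first and second derivatives are given by Zhang and Chen (2021) and Bae and Polonik (2026). A related published article is Klemelä (2000). The corrections made here refer to [K] only and have not been checked against that article.

Section 2 contains the two limit lemmas. Sections 3 and 4 apply them to the two estimators. Section 5 compares the results with the statements of [K] and explains why the changes are forced. The integration by parts and the counterexamples are in the Appendix.

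## 2 Preliminaries

Fix $x_0\in S_d$ and put $\rho(y)=\arccos(x_0'y)$. Let $T=\{\xi\in S_d:\xi\perp x_0\}$, and let $\omega$ be its $(d-1)$-dimensional measure. For integrable $f:S_d\to\mathbf R$, put

$$f_\xi(\theta)=f(x_0\cos\theta+\xi\sin\theta),\qquad m_f(\theta)=\omega^{-1}\int_Tf_\xi(\theta)\,d\xi .$$

The function on which the proof is based is

$$F_f(\theta)=m_f(\theta)\Big(\frac{\sin\theta}\theta\Big)^{d-1}\quad(0<\theta<\pi),\qquad F_f(\theta)=0\quad(\theta\ge\pi).$$

Write $\sigma=\sigma(t)=\kappa\sin(t/\kappa)$. Then $0<\sigma\le t$ on $]0,\pi\kappa[$, and $\sigma\to t$ as $\kappa\to\infty$. Since $d\mu=\sin^{d-1}\theta\,d\theta\,d\xi$, the substitution $t=\kappa\theta$ gives

$$\kappa^d\int_{S_d}H(\kappa\rho)f\,d\mu=\omega\int_0^{\pi\kappa}H(t)\,m_f(t/\kappa)\,\sigma^{d-1}dt=\omega\int_0^\infty H(t)F_f(t/\kappa)\,t^{d-1}dt.\tag{2}$$

For even $s\ge0$, let $\mathbf M(s,x_0)$ consist of the integrable $f$ for which $m_f$ is bounded and has an expansion

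$$m_f(\theta)=\sum_{j=0}^{s/2}\frac{D^{2j}f(x_0)}{(2j)!}\,\theta^{2j}+o(\theta^s),\qquad\theta\to0,\tag{3}$$

with $D^0f(x_0)=f(x_0)$. The expansion defines the numbers $D^{2j}f(x_0)$.

This class contains the class $\mathbf F(s,x_0)$ of [K]. There each $f_\xi$ is $C^s$, the derivatives $f_\xi^{(j)}(0)$, $j\le s$, have averages over $\xi$, and the average of $f_\xi^{(s)}(\theta)$ is bounded and continuous at $\theta=0$. We understand $f_\xi^{(s)}(\theta)$ to be integrable on $T\times[0,\pi]$. Averaging Taylor's formula with integral remainder then shows that $m_f$ is bounded and that (3) holds, with $D^jf(x_0)$ equal to the average of $f_\xi^{(j)}(0)$. The odd terms vanish because $f_{-\xi}(\theta)=f_\xi(-\theta)$. The variant of this definition with derivatives along tangent lines is treated in Section 5.

Define $\gamma_j$ by $(\sin\theta/\theta)^{d-1}=\sum_j\gamma_j\theta^{2j}$, and put, as in [K],

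$$\mathcal D_i^{2j}f=\sum_{l=i}^j\frac{\gamma_{j-l}}{(2l)!}D^{2l}f,\qquad\alpha_j(L)=\int_0^\infty t^{j+d-1}L(t)\,dt.$$

Multiplication of the two expansions gives

$$F_f(\theta)=\sum_{j=0}^{s/2}\mathcal D_0^{2j}f(x_0)\,\theta^{2j}+\theta^sR(\theta),\qquad\lim_{\theta\to0}R(\theta)=0.\tag{4}$$

From now on, limits are taken as $\kappa\to\infty$ unless stated otherwise.

**Lemma 2.1** *If $f\in\mathbf M(s,x_0)$ and $\alpha_0(|L|),\alpha_s(|L|)<\infty$, then*

$$\kappa^d\int_{S_d}L(\kappa\rho)f\,d\mu=\omega\sum_{j=0}^{s/2}\kappa^{-2j}\alpha_{2j}(L)\,\mathcal D_0^{2j}f(x_0)+o(\kappa^{-s}).$$

*Proof.* Let (4) define $R$ on all of $]0,\infty[$. It is bounded near $0$ because it tends to $0$. It is bounded elsewhere because $F_f$ is bounded and the polynomial has degree at most $s$. Insert (4) into (2). The polynomial gives the stated sum, and the rest is

$$\omega\kappa^{-s}\int_0^\infty L(t)R(t/\kappa)\,t^{s+d-1}dt=o(\kappa^{-s})$$

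by dominated convergence. □

**Lemma 2.2** *Let the density $f$ be bounded, and continuous at $x_0$. Let $H_\kappa\to H$ pointwise on $]0,\infty[$. Suppose that, for $p=1,2$ and all large $\kappa$, the function $|H_\kappa|^p\sigma^{d-1}$ is bounded on $]0,\pi\kappa[$ by a fixed function integrable over $]0,\infty[$. Then*

$$\mathrm{Var}\Big(\frac{\kappa^{r+d}}n\sum_{k=1}^nH_\kappa(\kappa\rho(X_k))\Big)=\frac{\kappa^{2r+d}}n\big(\omega\,\alpha_0(H^2)f(x_0)+o(1)\big).$$

*Proof.* Put $Y=H_\kappa(\kappa\rho(X_1))$. By (2) and dominated convergence, $\kappa^d\,\mathrm EY^p\to\omega\alpha_0(H^p)f(x_0)$ for $p=1,2$. In particular $\kappa^d(\mathrm EY)^2\to0$, so $\kappa^d\,\mathrm{Var}\,Y$ has the same limit as $\kappa^d\,\mathrm EY^2$. □

**Definition 2.3** *Let $0\le k<s$ be even. A measurable $L$ is of class $(k,s)$ if $\alpha_0(|L|)$ and $\alpha_s(|L|)$ are finite, $\alpha_k(L)\ne0$, and $\alpha_j(L)=0$ for every other even $j$ with $0\le j<s$.*

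The class $s$ kernels of [K] are of class $(0,s)$. The further condition on truncated moments imposed there will not be needed.

For each estimator it will be shown that

$$\text{bias}=\kappa^{r-s}(B+o(1)),\qquad\text{variance}=n^{-1}\kappa^{2r+d}(V+o(1)),\tag{5}$$

where the $o(1)$ terms do not depend on $n$. With $\kappa=Cn^{1/(2s+d)}$, the mean squared error then satisfies

$$\lim_{n\to\infty}n^{2(s-r)/(2s+d)}\,\mathrm{MSE}=B^2C^{2(r-s)}+VC^{2r+d}.\tag{6}$$

If $BV\ne0$, differentiation shows that the minimizer and the minimum of (6) are

$$C^*=\Big[\frac{2(s-r)B^2}{(2r+d)V}\Big]^{\frac1{2s+d}}\quad\text{and}\quad(2s+d)\Big(\frac{B^2}{2r+d}\Big)^{\frac{2r+d}{2s+d}}\Big(\frac V{2(s-r)}\Big)^{\frac{2(s-r)}{2s+d}}.\tag{7}$$

## 3 The First Estimator

Let $r\ge0$ be even, let $L$ have $r$ derivatives, and put $\hat g_n=\Delta^{r/2}\hat f_n$. The target $g=\Delta^{r/2}f$ is understood to be an integrable function with $\int f\,\Delta^{r/2}\varphi\,d\mu=\int g\varphi\,d\mu$ for all smooth $\varphi$. For $f\in C^r(S_d)$, the classical iterated Laplacian has this property.

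On functions of the distance $\theta$ from a point, $\Delta$ acts as $\partial_\theta^2+(d-1)\cot\theta\,\partial_\theta$. Hence, almost surely,

$$\hat g_n(x_0)=\frac{c(\kappa)\kappa^r}n\sum_{k=1}^n(A_\kappa^{r/2}L)(\kappa\rho(X_k)),\tag{8}$$

where

$$A_\kappa=\partial_t^2+(d-1)u\,\partial_t,\qquad u=\kappa^{-1}\cot(t/\kappa).$$

Let $A=\partial_t^2+(d-1)t^{-1}\partial_t$ be the radial Laplacian of $\mathbf R^d$.

In this section $i$ runs over $1,\dots,r$, except that $i=0$ when $r=0$. Two conditions will be used. The first is the one in [K, (13)]:

$$\int_0^\infty t^{p(i-r)+d-1}|L^{(i)}(t)|^p\,dt<\infty\quad\text{for }p=1,2\text{ and all }i.\tag{9}$$

The second controls the antipode:

$$d\ge2r-1,\quad\text{or }L\text{ has bounded support}.\tag{10}$$

It holds automatically for $r=0$, and for $r=2$ when $d\ge3$. Put $NL=\sum_i\sigma^{i-r}|L^{(i)}|$. In the next lemma, $\lesssim$ hides constants that depend only on $r$ and $d$.

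**Lemma 3.1** *We have $A_\kappa^{r/2}L\to A^{r/2}L$ pointwise, and $|A_\kappa^{r/2}L|\lesssim NL$ on $]0,\pi\kappa[$. Under (10), for $p=1,2$ and large $\kappa$,*

$$(NL)^p\sigma^{d-1}\lesssim\sum_it^{p(i-r)+d-1}|L^{(i)}|^p\quad\text{on }]0,\pi\kappa[.\tag{11}$$

*Proof.* Give the term $u^j\kappa^{-l}L^{(k)}$ the weight $j+l+k$. Since $u'=-(u^2+\kappa^{-2})$, both differentiation and multiplication by $u$ raise the weight by one. Also, each term of $A_\kappa L$ contains a derivative of $L$. Therefore

$$A_\kappa^{r/2}L=\sum_iQ_i(u,\kappa^{-1})L^{(i)},\tag{12}$$

where $Q_i$ is a homogeneous polynomial of degree $r-i$ depending only on $r$ and $d$. The vector $(u,\kappa^{-1})$ has length $1/\sigma$, which gives the bound by $NL$. It tends to $(1/t,0)$, and the same calculation with this pair gives $A^{r/2}L=\sum_iQ_i(1/t,0)L^{(i)}$. This proves the convergence.

Inequality (11) clearly holds with $\sigma$ in place of $t$ on the right. If $d\ge2r-1$, all the exponents are nonnegative, and we use $\sigma\le t$. If $L$ has bounded support, then $t/2\le\sigma\le t$ on the support for large $\kappa$. □

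The next lemma says that the two poles $\pm x_0$ contribute no boundary terms.

**Lemma 3.2** *Let $f$ be bounded, let $g=\Delta^{r/2}f$, and assume (9) and (10). For large $\kappa$,*

$$\kappa^r\int_{S_d}(A_\kappa^{r/2}L)(\kappa\rho)\,f\,d\mu=\int_{S_d}L(\kappa\rho)\,g\,d\mu.\tag{13}$$

Its proof is a cutoff argument, found in the Appendix.

**Theorem 3.3** *Let $f$ be a bounded density and $r\ge0$ even. Let $L$ have $r$ derivatives and satisfy $\alpha_0(|L|)<\infty$, $\alpha_0(L)\ne0$, (9) and (10).*

(i) *If $s>r$ is even, $L$ is of class $(0,s-r)$ and $\Delta^{r/2}f\in\mathbf M(s-r,x_0)$, then*

$$\mathrm E\hat g_n(x_0)=\Delta^{r/2}f(x_0)+\kappa^{r-s}(B+o(1)),\qquad B=\frac{\alpha_{s-r}(L)}{\alpha_0(L)}\,\mathcal D_1^{s-r}\Delta^{r/2}f(x_0).$$

(ii) *If $f$ is continuous at $x_0$, then*

$$\mathrm{Var}\,\hat g_n(x_0)=\frac{\kappa^{2r+d}}n(V+o(1)),\qquad V=\frac{\alpha_0\big((A^{r/2}L)^2\big)}{\omega\,\alpha_0(L)^2}\,f(x_0).$$

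*Under both sets of assumptions, (6) holds, and so does (7) if $BV\ne0$.*

*Proof.* Lemma 2.1 for the constant function $1$ and $s=0$ gives $\kappa^d/c(\kappa)\to\omega\alpha_0(L)$.

(i) By (8), (13) and the definition of $c(\kappa)$,

$$\mathrm E\hat g_n(x_0)-g(x_0)=c(\kappa)\int_{S_d}L(\kappa\rho)\,(g-g(x_0))\,d\mu.$$

Apply Lemma 2.1 to $g-g(x_0)$, with $s-r$ in place of $s$. The term $j=0$ is zero, and the intermediate moments of $L$ vanish. The last term gives $B$, because $\mathcal D_0^{s-r}(g-g(x_0))=\mathcal D_1^{s-r}g$.

(ii) Apply Lemma 2.2 to $H_\kappa=\kappa^{-d}c(\kappa)A_\kappa^{r/2}L$. Lemma 3.1 gives the limit $H=A^{r/2}L/(\omega\alpha_0(L))$ and the majorants (11), which are integrable by (9). □

## 4 The Second Estimator

Let $r\ge0$ be even and $a=(a_0,\dots,a_{r/2})\in\mathbf R^{r/2+1}$. Let $L_0,\dots,L_{r/2}$ satisfy $\alpha_{2i}(|L_i|)<\infty$ and $\alpha_{2i}(L_i)\ne0$. The second estimator of [K] can be written as

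$$\hat h_{n,a}(x_0)=\frac{\kappa^{r+d}}n\sum_{k=1}^nH_\kappa(\kappa\rho(X_k)),\qquad H_\kappa=\sum_{i=0}^{r/2}\frac{a_i\kappa^{2i-r}}{\omega\,\alpha_{2i}(L_i)}\,L_i.$$

Its target is $h_a=\sum_ia_i\mathcal D_0^{2i}f(x_0)$. Collecting the coefficient of each $D^{2i}f(x_0)$ shows that $h_a=D^rf(x_0)$ when $a$ solves the triangular system

$$a_{r/2}=r!,\qquad\sum_{j=i}^{r/2}\gamma_{j-i}a_j=0\quad(0\le i<r/2).\tag{14}$$

This is the choice made in [K, (15)].

**Theorem 4.1** *Let $f$ be a density, and let $r$, $a$ and the $L_i$ be as above, with $a$ arbitrary.*

(i) *If $s>r$ is even, $f\in\mathbf M(s,x_0)$ and each $L_i$ is of class $(2i,s)$, then*

$$\mathrm E\hat h_{n,a}(x_0)=h_a+\kappa^{r-s}(B+o(1)),\qquad B=a_{r/2}\frac{\alpha_s(L_{r/2})}{\alpha_r(L_{r/2})}\,\mathcal D_0^sf(x_0).$$

(ii) *If $f$ is bounded, and continuous at $x_0$, and $\alpha_0(|L_i|^p)<\infty$ for $p=1,2$ and all $i$, then*

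$$\mathrm{Var}\,\hat h_{n,a}(x_0)=\frac{\kappa^{2r+d}}n(V+o(1)),\qquad V=\frac{a_{r/2}^2\,\alpha_0(L_{r/2}^2)}{\omega\,\alpha_r(L_{r/2})^2}\,f(x_0).$$

*Under both sets of assumptions, (6) holds, and so does (7) if $BV\ne0$.*

*Proof.* (i) By Lemma 2.1, the kernel $L_i$ contributes

$$a_i\mathcal D_0^{2i}f(x_0)+a_i\kappa^{2i-s}\Big(\frac{\alpha_s(L_i)}{\alpha_{2i}(L_i)}\mathcal D_0^sf(x_0)+o(1)\Big)$$

to the expectation. The second term is $o(\kappa^{r-s})$ for $i<r/2$.

(ii) We have $H_\kappa\to a_{r/2}L_{r/2}/(\omega\alpha_r(L_{r/2}))$. For $\kappa\ge1$, $|H_\kappa|$ is at most a fixed multiple of $\sum_i|L_i|$. Since $\sigma\le t$, Lemma 2.2 applies. □

## 5 Comparison with the Earlier Statements

Nothing in this section is used in the proofs of Theorems 3.3 and 4.1.

**The constants.** By (12) and homogeneity, the polynomials $P_{r,i}$ used in the Appendix of [K] satisfy $P_{r,i}(\cos\theta)=Q_i(\cos\theta,\sin\theta)$. Thus the constant $\beta_{r,2}(L)$ of [K] is $\alpha_0((A^{r/2}L)^2)$. For $r=0$ it is to be read as $\alpha_0(L^2)$, as in [K, Section 5].

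Two constants differ. The factor $a_{r/2}=r!$ appears in the proof of [K, Lemma 4.2], but is missing from its statement and from the ensuing risk formulas. It cancels in $C^*$. Next, with $q=2(s-r)/(2r+d)$, the numerical factor in the minimum (7) is $q^{-2(s-r)/(2s+d)}+q^{(2r+d)/(2s+d)}$. Formulas (14) and (17) of [K] have the product of these terms instead of their sum.

**The derivatives.** In [K], the function $f(x/\|x\|)$ is differentiated along the line $x_0+h\xi$, where it equals $f_\xi(\arctan h)$. Call the resulting averages $D_*^jf$. Then $D_*^2=D^2$, but $D_*^4=D^4-8D^2$. The coefficients of an asymptotic expansion are unique, so Lemma 2.1 shows that the bias formulas require $D$ and not $D_*$.

Nothing is lost by this change. By the chain rule, $D_*^r$ is $D^r$ plus a combination of lower even derivatives. Hence $D_*^rf(x_0)=h_a$ for some $a$ with $a_{r/2}=r!$, and Theorem 4.1 covers this target too.

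The inclusion $\mathbf F(s,x_0)\subset\mathbf M(s,x_0)$ also holds if $\mathbf F$ is defined with derivatives along lines. The assumption then concerns $P(\partial_\theta)f_\xi$ in place of $f_\xi^{(s)}$, for a fixed monic polynomial $P$ of degree $s$. Replace Taylor's formula by

$$f_\xi(\theta)=e_\xi(\theta)+\int_0^\theta e(\theta-v)\,P(\partial)f_\xi(v)\,dv.$$

Here $e_\xi$ and $e$ are annihilated by $P(\partial)$, the initial data of $e_\xi$ are those of $f_\xi$, and $e(v)\sim v^{s-1}/(s-1)!$ at $0$. The first term averages to an analytic function. The second averages to a function that is bounded on $[0,\pi]$ and equals $D_*^sf(x_0)\theta^s/s!+o(\theta^s)$. This gives (3).

**The kernel at the origin.** The risk formula of [K] assumes (9), but his bias lemma taken alone does not. Some such condition is needed even there. For $d=2$, $r=4$ and smooth $L$ with $L'(0)\ne0$, we have $A_\kappa^2L\sim L'(0)t^{-3}$ at $0$, so the expectation does not exist under the uniform density. In Theorem 3.3 (i), conditions (9) and (10) serve only to prove (13). The bias formula therefore holds whenever (13) does, for example when $L(\kappa\rho)\in C^r(S_d)$.

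**The kernel at the antipode.** Condition (10) is absent from [K]. It cannot be dropped for any pair $(d,r)$ for which it is a restriction.

**Proposition 5.1** *Let $r<s$ be even, $2\le d\le2r-2$, and let $f$ be uniform. Consider the kernels of class $(0,s-r)$ that have $r$ derivatives, satisfy (9), and have unbounded support.*

(i) *If $d$ is even or $d>r$, then for every such kernel $\mathrm E\hat g_n(x_0)^2=\infty$ for arbitrarily large values of $\kappa$.*

(ii) *If $d$ is odd and $d<r$, then for some such kernel the bias formula of Theorem 3.3 is false.*

For example, part (i) applies to the estimation of $\Delta f$ on $S_2$ with $L(t)=e^{-t^2}$ and $s=4$.

## 6 Appendix

**Proof of Lemma 3.2.** The case $r=0$ is trivial. Let $r\ge2$ and fix $\kappa$ so large that (11) holds. Constants may now depend on $\kappa$.

Suppose first that $L$ is constant near $0$ and near $\pi\kappa$. If $L$ is smooth, then $L(\kappa\rho)$ is smooth on $S_d$, and (13) is the definition of $g$. Otherwise mollify $L$. Since $L^{(r)}$ exists everywhere and is locally integrable, $L^{(r-1)}$ is absolutely continuous on $[0,\pi\kappa]$. So the mollifications converge uniformly, and their derivatives of orders $1,\dots,r$ converge in $L^1$ with supports in a fixed compact part of $]0,\pi\kappa[$. Thus (13) passes to the limit.

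In general, take a smooth $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty[$. For $0<\epsilon<1$ put

$$L_\epsilon(t)=L(0)+\int_0^t\chi(\sigma(v)/\epsilon)\,L'(v)\,dv,\qquad0\le t\le\pi\kappa.$$

This function is constant near both ends, so it satisfies (13). For $j\ge1$, the $j$th derivative of $\chi(\sigma/\epsilon)$ is $O(\epsilon^{-j})$ and vanishes unless $\sigma\le2\epsilon$. It is therefore $O(\sigma^{-j})$ uniformly in $\epsilon$. Lemma 3.1 and Leibniz' rule now give

$$|A_\kappa^{r/2}L_\epsilon|\lesssim NL_\epsilon\lesssim NL,$$

and $\sigma^{d-1}NL$ is integrable by (11) and (9).

As $\epsilon\to0$, we have $L_\epsilon\to L$ uniformly, and at each interior point $A_\kappa^{r/2}L_\epsilon$ eventually equals $A_\kappa^{r/2}L$. Since $f$ is bounded and $g$ is integrable, (2) and dominated convergence give (13) for $L$. □

**Proof of Proposition 5.1.** Put $v=\pi\kappa-t$. For fixed $\kappa$, we have $\sigma\sim v$ and $u\sim-1/v$ as $v\downarrow0$.

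(i) An integrable kernel of unbounded support is not eventually constant. Hence $L'(\pi\kappa)\ne0$ for arbitrarily large $\kappa$. Fix such a $\kappa$. Applying $At^k=k(k+d-2)t^{k-2}$ repeatedly to the function $t$ gives

$$Q_1(1,0)=\prod_{j=0}^{r/2-1}(1-2j)(d-1-2j),$$

which is nonzero if $d$ is even or $d>r$. Since $Q_r=1$ and the derivatives of $L$ of order below $r$ are continuous, (12) gives

$$A_\kappa^{r/2}L-L^{(r)}\sim-Q_1(1,0)\,L'(\pi\kappa)\,v^{1-r},\qquad v\downarrow0.$$

Near $v=0$, the function $L^{(r)}$ is square integrable with respect to $v^{d-1}dv$, by (9). The function $v^{1-r}$ is not, because $d\le2r-2$. By (2), the independent summands in (8) have infinite second moments, and so has their sum.

(ii) Let $\psi$ be smooth, supported in $[-1,1]$, and equal to $v^{r-d}$ near $0$. Put

$$L(t)=\ell(t)+\sum_{k\ge1}k^{-s}\psi(\pi k-t),$$

where $\ell$ is smooth with compact support in $]0,1[$. The required absolute moments and the integrals (9) are finite, because $\sum_kk^{d-1-r}<\infty$. Since monomials are linearly independent, $\ell$ can be chosen so that $L$ is of class $(0,s-r)$.

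Let $\kappa$ be an integer, so that $L=\kappa^{-s}v^{r-d}$ near $v=0$. Write $w$ for any function analytic at $v=0$ with $w(0)=1$. If $k(k+d-2)\ne0$, then $A_\kappa$ maps $v^kw$ to a function of the form $k(k+d-2)v^{k-2}w$. Using this for the odd exponents $k=r-d,r-d-2,\dots,4-d$ gives

$$G:=A_\kappa^{r/2-1}L=b\,\kappa^{-s}v^{2-d}w$$

near $v=0$, where $b\ne0$ does not depend on $\kappa$. Now $\sigma^{d-1}A_\kappa G=(\sigma^{d-1}G')'$, and $G$ vanishes near $t=0$. Therefore

$$\int_0^{\pi\kappa}(A_\kappa^{r/2}L)\,\sigma^{d-1}dt=(d-2)\,b\,\kappa^{-s}.$$

By (2) and (8), along the integers,

$$\kappa^{s-r}\,\mathrm E\hat g_n(x_0)\to(d-2)\,b\,f(x_0)/\alpha_0(L)\ne0.$$

Since $\Delta^{r/2}f=0$, the bias formula would give the limit $0$. □

## References

[1] Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

[2] Berenfeld, C. and Hoffmann, M. (2021). Density estimation on an unknown submanifold. *Electron. J. Statist.* **15** 2179–2223.

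[3] Hall, P., Watson, G. S., and Cabrera, J. (1987). Kernel density estimation with spherical data. *Biometrika* **74** 751–762.

[4] Klemelä, J. (n.d.). Estimation of densities and derivatives of densities at a point with spherical data. Manuscript, Rolf Nevanlinna Institute, University of Helsinki. Cited as [K].

[5] Klemelä, J. (1997). Integrated risk of the kernel estimator with spherical data. Manuscript, as cited in [K].

[6] Klemelä, J. (2000). Estimation of densities and derivatives of densities with directional data. *J. Multivariate Anal.* **73** 18–40.

[7] Lee, J., Ryu, S., Lee, J., and Jeon, J. M. (2026). Pointwise confidence intervals and bandwidth selection for kernel density and regression estimation on Riemannian manifolds. arXiv:2612.43616.

[8] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

[9] Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statist. Probab. Lett.* **73** 297–304.

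[10] Zhang, Y. and Chen, Y.-C. (2021). Kernel smoothing, mean shift, and their learning theory with directional data. *J. Mach. Learn. Res.* **22**; arXiv:2010.13523.
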